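# Active Reinforcement Learning Converges by Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov Decision Process (MDP) is specified inaccurately, an agent should first explore the actions whose errors could change its optimal policy. The active reinforcement learning algorithm of Epshteyn, Vogel and DeJong finds these actions with a variant of Newton's method. Their main theorem bounds the number of iterations by a logarithm, and its proof sketch appeals to a known trade-off between the heights and slopes of Newton iterates. In this paper, we give a self-contained proof that replaces this trade-off with a single reflection. Consider the lines that fit between the axis and the graph of the function, to the right of the current iterate. A Newton step discards at least half of them, because the mirror images of the survivors are discarded. We also extend the theorem to acyclic MDPs with any number of successors per action.

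## 1. Introduction

An agent that plans with an expert's model needs to know how far each transition probability can move before its plan stops being optimal. Epshteyn, Vogel and DeJong (2008) estimate this distance iteratively. Every iteration solves an MDP, so the number of iterations matters. Their main result (Theorem 6.2) concerns acyclic MDPs with at most two successors per action. It states that accuracy $\epsilon$ is reached in $O(\log\frac{M}{\gamma\epsilon(1-\alpha)})$ iterations. Here $M$ bounds the rewards, $\alpha$ is the discount factor, and $\gamma$ measures the separation between the planned policy and its competitors.

A logarithmic bound suggests a binary search, but a Newton step need not halve the distance to the solution. Consider a very steep tangent: it meets the axis almost directly below the current point, and the iterate barely moves. The standard analysis therefore follows two quantities, the height of the function and its slope, and shows that little progress in one forces much progress in the other.

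In this work, we observe that a binary search does take place, in the plane whose points are lines. If $L$ is the current tangent, the map $\ell\mapsto L-\ell$ sends the lines that survive a step to lines that do not, apart from a set of area zero. Checking this takes only a comparison of signs. We prove the theorem in full from this observation, together with the linearity and finite convergence statements that accompany it. No result about Newton's method is assumed.

## 2. Related Work

In one dimension, the algorithm is the method of Dinkelbach (1967). Epshteyn et al. (2008) take their key fact from Madani (2000), who used it to study policy iteration (see also Madani, 2002). The simplest earlier proof of this fact that we know is Radzik's (1992; 1998), whose inequality is restated as Lemma 3.1 of Dadush et al. (2023). It combines the formula for the Newton step with the subgradient inequality to show that the heights $h_t$ and slopes $m_t$ satisfy
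$$\frac{h_{t+1}}{h_t}+\frac{m_{t+1}}{m_t}\le 1 .$$
One then either counts height-halving and slope-halving steps separately, or applies the arithmetic-geometric mean inequality to $h_tm_t$.

Our proof needs no step formula, ratio inequality, case distinction or inequality of means, and it does not track the slopes of the iterates. Radzik's argument is already short, so what we save is its calculation rather than many lines of text. Our area plays the role of his product $h_tm_t$. It shrinks by a guaranteed factor of 2 per step, against 4 for the product, which affects only the constant in the $O(\cdot)$.

Several analyses pursue stronger conclusions. Aravkin et al. (2016) allow inexact evaluations. Dadush et al. (2023) show that a Bregman divergence halves every two steps, but they add a look-ahead step to the algorithm. Wang et al. (2027) determine the minimax rates for this kind of root finding, which are superlinear when the slope bounds are fixed. We claim no new rate for the one-dimensional method.

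The approach closest in spirit to ours is the center-of-gravity method (Levin, 1965; Newman, 1965), from which we borrow the idea of measuring progress by the volume of a set of candidates. Our argument was also suggested by Euclid's method of exhaustion (*Elements* XII.2), in which an inscribed triangle removes more than half of a circular segment. Schleicher (2011) charges Newton steps for complex polynomials to area, but in the plane of the iterates themselves. We have not seen the reflection $\ell\mapsto L-\ell$ used to analyze Newton's method.

## 3. Preliminaries

We consider an MDP with finitely many states and actions, discount factor $\alpha\in(0,1)$, a fixed initial distribution, and rewards $|R_0(s,a)|\le M$. Policies are deterministic and stationary, so there are finitely many.

Fix a state/action pair $\hat s,\hat a$, and let $\Delta$ be the simplex of distributions on its set of successors $Next(\hat s,\hat a)$. Distances in $\Delta$ are Euclidean, with one redundant coordinate dropped. Let $T_0\in\Delta$ be the distribution supplied by the expert. For $X\in\Delta$, let $U^\pi(X)$ be the expected discounted reward of $\pi$ when $X$ replaces $T_0$ and the rest of the model is unchanged. Then
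$$|U^\pi(X)|\le B,\qquad\text{where } B=\frac{M}{1-\alpha}.$$

Let $\bar\pi$ be the optimal policy computed for $T_0$. The *gain* of a policy is $G^\pi=U^\pi-U^{\bar\pi}$. The region in which $\bar\pi$ remains optimal is
$$C=\{X\in\Delta: G^\pi(X)\le 0\text{ for all }\pi\},$$
and it contains $T_0$. The distance between $\pi$ and $\bar\pi$ is $\max_{X\in\Delta}|G^\pi(X)|$, and $\gamma$ denotes the least positive such distance.

Finally, a *line* is a function $\ell(y)=my+c$ on $\mathbb R$. We identify it with the point $(m,c)$, so that a closed set $F$ of lines has an area $|F|$. For any $x$, the lines with slope in $[0,a]$ and with $\ell(x)\in[0,b]$ form a parallelogram of area $ab$.

## 4. Active RL Algorithm

In this section, we recall the algorithm in the setting of the convergence theorems. There the utilities are affine in $X$, so they equal the Taylor approximations used by Epshteyn et al. As in their description, the search begins at a point $T'_0\in\Delta$ outside $C$. For $t=0,1,\dots$ it performs the following steps:

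1. If $\bar\pi$ is optimal at $T'_t$, that is, if $T'_t\in C$, stop.
2. Otherwise, find a policy $\pi_t$ that maximizes $U^\pi(T'_t)$.
3. Let $T'_{t+1}$ be the point of $\{X\in\Delta:G^{\pi_t}(X)=0\}$ nearest to $T_0$.

Thus the stopping test resolves ties in favor of $\bar\pi$. Ties in step 2 may be broken arbitrarily. We write $N$ for the index at which the algorithm stops, and set $T'_t=T'_N$ for $t>N$.

## 5. Sensitivity of a Policy

Call an MDP *acyclic* if its transition graph has no cycles other than loops at absorbing terminal states. The following lemma verifies that its utilities are affine, as Epshteyn et al. observe.

**Lemma 5.1.** *In an acyclic MDP,*
$$U^\pi(X)=c_\pi+w_\pi\sum_{s'\in Next(\hat s,\hat a)}X(s')V^\pi(s'),$$
*where $c_\pi$, $w_\pi$ and the values $V^\pi(s')$ of the successors do not depend on $X$.*

*Proof.* If $\hat s$ is terminal, then $\Delta$ is a point and there is nothing to prove. Otherwise $\hat s$ cannot be reached from its successors, so their values do not depend on $X$. Let $\tau$ be the time at which $\hat a$ is taken in $\hat s$, with $\tau=\infty$ if this never happens. The law of the trajectory up to time $\tau$ does not depend on $X$ either. Take $c_\pi$ to be the expected discounted reward through time $\tau$, and $w_\pi=E[\alpha^{\tau+1}]$. □

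## 6. Convergence and Complexity

In this section, we prove the two theorems of Epshteyn et al. under their original numbers. The first holds in every dimension. We prove it by the intermediate value argument that they indicate.

**Theorem 6.1.** *If every $U^\pi$ is affine on $\Delta$, the algorithm stops after finitely many steps at a boundary point of $C$.*

*Proof.* If $T'_t\notin C$, then $G^{\pi_t}(T_0)\le0<G^{\pi_t}(T'_t)$, so $G^{\pi_t}$ has a zero on the segment $[T_0,T'_t)$. Hence $T'_{t+1}$ exists and is strictly closer to $T_0$ than $T'_t$ is. Since $\pi_t$ determines $T'_{t+1}$, no policy is used twice, and $N$ is finite. The point $T'_N$ lies in $C$. The segment $(T'_N,T'_{N-1}]$ lies outside $C$, because $G^{\pi_{N-1}}$ is positive on it. □

We now come to the main theorem.

**Theorem 6.2.** *Suppose that the MDP is acyclic and that $\hat s,\hat a$ has at most two successors. Then for every $t$,*
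$$\|T'_t-T'_N\|\le\frac{8B^2}{\gamma^2}\,2^{-t}.$$
*In particular, for $0<\epsilon\le1$, all iterates with $t\ge 3+2\log_2\frac{M}{\gamma\epsilon(1-\alpha)}$ lie within $\epsilon$ of the limit $T'_N$ on the boundary of $C$.*

*Proof.* Identify $\Delta$ with $[0,1]$, and write $p$ for $T_0$ and $x_t$ for $T'_t$. Exchanging the two successors if necessary, assume $p<x_0$. For $t<N$, extend $G^{\pi_t}$ to a line $L_t$, and let $g=\max_{t<N}L_t$. By the definition of the algorithm,
$$L_t(p)\le 0<L_t(x_t)=g(x_t),\qquad L_t(x_{t+1})=0. \tag{1}$$
By induction, each $L_t$ is increasing and $p\le x_{t+1}<x_t$. For $t\le N$, define the closed set
$$F_t=\{\text{lines }\ell:\ 0\le\ell\le g\text{ on }[x_t,\infty)\}.$$

*Each step removes at least half of the area.* Let $t<N$ and $\ell\in F_{t+1}$. By (1), the line $L_t-\ell$ is nonpositive at $x_{t+1}$ and nonnegative at $x_t$, so it is nonnegative on $[x_t,\infty)$. There we also have $L_t-\ell\le L_t\le g$. Hence $L_t-\ell\in F_t$.

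So $F_t$ contains both $F_{t+1}$ and its reflection $L_t-F_{t+1}$ through the point $L_t/2$. Members of the first copy are nonnegative at $x_{t+1}$, and members of the second are nonpositive there. The copies therefore overlap in area zero, and
$$|F_t|\ge 2\,|F_{t+1}|.$$

*The area starts small.* Each $L_t$ takes values in $[-2B,2B]$ on $[0,1]$, so its slope is at most $4B$. A line in $F_0$ stays between $0$ and $g$ on a half-line, so its slope lies in $[0,4B]$. Its value at $x_0$ lies in $[0,g(x_0)]$. Thus $|F_0|\le 4B\,g(x_0)$.

*The area bounds the error.* The line $L_{N-1}$ vanishes at $x_N\in[0,1]$ and reaches absolute value at least $\gamma$ on $[0,1]$, so its slope is at least $\gamma$. Hence $g(y)\ge\gamma(y-x_N)$ for $y\ge x_N$. It follows that $F_t$ contains every line with slope in $[0,\gamma]$ and value at $x_t$ in $[0,\gamma(x_t-x_N)]$.

Together, these give
$$\gamma^2(x_t-x_N)\ \le\ |F_t|\ \le\ 2^{-t}|F_0|\ \le\ 2^{-t}\cdot4B\,g(x_0). \tag{2}$$
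Since $g(x_0)\le2B$, the bound follows for $t\le N$. For $t>N$ the error is zero. □

## 7. Active RL with Many Successors

The proof of the original theorem is now complete. To handle actions with more successors, Epshteyn et al. point to a conversion of the MDP that introduces extra states. In this section, we show that the logarithmic bound also holds without conversion. We need the MDP solver to return policies that are optimal from every state, as policy iteration does.

**Theorem 7.1.** *Suppose that the MDP is acyclic, and that $\bar\pi$ and each $\pi_t$ are optimal from every state in their respective models. Then, for any number of successors,*
$$\|T'_t-T'_N\|^2\le\frac{32B^2}{\gamma^2}\,2^{-t}.$$
*Hence the error is at most $\epsilon$ once $t\ge5+2\log_2\frac{M}{\gamma\epsilon(1-\alpha)}$.*

*Proof.* The optimal values $v(s')$ of the successors do not depend on $X$, and $\bar\pi$ and all the $\pi_t$ attain them. By Lemma 5.1, each $G^{\pi_t}$ is an affine function of the single number $X\cdot v$. This number differs at $T_0$ and $T'_0$, because $G^{\pi_0}$ does. Rescale it affinely to a map $q$ from $\Delta$ onto $[0,1]$ with $q(T_0)<q(T'_0)$.

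Put $p=q(T_0)$ and $x_t=q(T'_t)$, and write $G^{\pi_t}=L_t\circ q$. These lines satisfy (1), and $\gamma\le\max_{[0,1]}|L_t|\le 2B$. The derivation of (2) used nothing else. Moreover $g(x_0)=L_0(x_0)\le4B(x_0-x_1)\le4B(x_0-x_N)$, so for $t\le N$,
$$\lambda:=\frac{x_t-x_N}{x_0-x_N}\le\frac{16B^2}{\gamma^2}\,2^{-t}.$$

It remains to return to $\Delta$. Let $f(X)=\|X-T_0\|^2$, which is convex and at most 2 on $\Delta$. The point $Y=(1-\lambda)T'_N+\lambda T'_0$ satisfies $q(Y)=x_t$. For $t\ge1$ the iterate $T'_t$ minimizes $f$ on $\{q=x_t\}$, and for $t=0$ it equals $Y$. Therefore
$$f(T'_t)\le f(Y)\le f(T'_N)+2\lambda.$$

Any point of the convex set $H=\{X\in\Delta:q(X)\ge x_N\}$ can be moved toward $T_0$ until $q=x_N$. So $T'_N$ is the point of $H$ nearest to $T_0$. Since $T'_t\in H$, we have $\langle T'_t-T'_N,\,T'_N-T_0\rangle\ge0$, and hence
$$\|T'_t-T'_N\|^2\le f(T'_t)-f(T'_N)\le2\lambda.\qquad\square$$

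## 8. Conclusions

In this paper, we derived the logarithmic convergence of active reinforcement learning from one symmetry: the set of lines that fit under the graph before a Newton step contains two copies of the set that fit after it. The same argument covers acyclic MDPs with any number of successors. Like the original theorems, our results depend on affine utilities. They give no guarantee for general MDPs with cycles, where the algorithm's Taylor approximations need not be exact.
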